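# Speed scaling with overlapped memory operations and the speedup factor of dynamic self-suspension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A memory operation takes the same time at every processor speed. We study speed scaling on one preemptive processor that may run other jobs during such an operation. The positions of the operations inside a job are unknown, operations of different jobs do not delay each other, and no operation is ever accelerated. For sporadic tasks this is the dynamic self-suspension model, in which the existence of a scheduler with a constant speedup factor has been an open question. For tasks with constrained deadlines, we construct in polynomial time an online scheduler that meets all deadlines and whose peak speed is within an absolute constant factor of that of the best deterministic online scheduler. For every power function $s^\alpha$ with $\alpha>1$, its worst-case average power is also optimal among such schedulers, up to a factor depending only on $\alpha$. In contrast, no deterministic online scheduler has a bounded speedup factor against schedules that know the future, even with implicit deadlines. For $n$ aperiodic jobs with known total memory times, and with processor sharing allowed, the best deterministic competitive ratio for energy is exactly $n^{\alpha-1}$. One random delay per job gives a ratio depending only on $\alpha$ against an oblivious adversary.

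**Keywords** Speed scaling · Memory operation time · Self-suspension · Sporadic tasks · Speedup factor · Online algorithms

## 1 Introduction

A processor with dynamic voltage scaling saves energy by running no faster than its deadlines require. Only part of a program responds to this control. The time spent waiting for memory or for a device is fixed, so a faster processor cannot recover it.

In the model of Yao et al. (1995), each job has a release time, a deadline and a workload, and running at speed $s$ requires power $s^\alpha$. They gave an optimal offline algorithm and showed that the online average rate heuristic (AVR) has a constant competitive ratio. Bansal et al. (2007) gave constant-competitive algorithms for both energy and peak speed. Fixed memory time was studied for periodic tasks by Seth et al. (2003) and Bini et al. (2005). Wu et al. (2018) added it to the model of Yao et al. They solved the offline problem without a cache and, with a cache, gave an approximation algorithm that needs accelerated memory. In their model a memory operation occupies the processor.

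If the processor can run other jobs during the operation, the waiting job is said to *self-suspend*. In the *dynamic* self-suspension model, only a bound on the total suspension time of a job is known. A scheduler has *speedup factor* $\rho$ if, at speed $\rho$, it handles every task system that can be handled at speed 1. Huang et al. (2015) obtained the factor 2 when suspensions are shortened together with computation. Constant factors are also known for tasks with a single suspension (Chen and Liu 2014).

When suspensions keep their length, Chen (2016) proved that fixed-priority scheduling, earliest deadline first (EDF), least laxity first and EDF with zero-laxity promotion all have unbounded speedup factors in the dynamic model. Whether any scheduler has a constant factor was left open there and in the review of Chen et al. (2019). Later work gives schedulability tests for wider classes of priority rules (Günzel et al. 2021), but to our knowledge the question has remained open. It has two readings, since the benchmark at speed 1 can be an online scheduler or a schedule that knows the future.

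In this paper we answer the question under both readings and also treat energy. We consider an *aperiodic model*, with arbitrary jobs arriving online, and a *sporadic model*, with known tasks whose deadlines are at most their periods. In both, memory operations of different jobs do not interfere. Our results are as follows.

- In the sporadic model, a scheduler that can be computed in polynomial time has peak speed at most 3456 times that of any feasible deterministic online scheduler (Theorem 4). This is our main result. We have not optimized the constant.
- For all $\alpha>1$ simultaneously, the same scheduler minimizes worst-case average power among deterministic online schedulers, up to a factor depending only on $\alpha$ (Theorem 5).
- Against schedules that know the future, the speedup factor of every deterministic online scheduler is unbounded (Theorem 3).
- In the aperiodic model, with processor sharing, the best deterministic competitive ratio for energy is $n^{\alpha-1}$ (Theorem 1). Against an oblivious adversary, randomization gives a ratio depending only on $\alpha$ (Theorem 2).

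The scheduler divides the processor into parallel *lanes* and uses fixed priorities inside each lane. The lanes are assigned greedily. Most of the work lies in showing that whenever the greedy rule uses many lanes, an adversary can force a comparable speed. We build this adversary on a random tree of time scales, in such a way that the losses at different scales do not multiply.

Several tools come from earlier work. Testing load on unions of intervals, and enlarging such unions, are used in online machine minimization (Chen et al. 2018; Im et al. 2017). Random delays combined with the local lemma go back to Leighton et al. (1994), and stretching time at overloaded instants appears in job shop scheduling (Bansal et al. 2006). Moment bounds for independent loads were used in speed scaling by Greiner et al. (2014).

Section 2 defines the models. Section 3 treats aperiodic jobs. Section 4 begins with the impossibility result for sporadic tasks; Sect. 4.1 then presents the scheduler, Sect. 4.2 constructs the adversary, and Sect. 4.3 derives the guarantees. Section 5 concludes.

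## 2 Formulation

A job $j$ has release time $r_j$, deadline $d_j$, workload $w_j>0$ and memory time $c_j\ge0$. Its *window* is $I_j=[r_j,d_j)$ and its *slack* is $\ell_j=d_j-r_j-c_j>0$. Its *pattern* is a finite sequence of computation segments with total workload $w_j$ and memory operations with total length $c_j$. A memory operation starts as soon as the job reaches it and needs no processor. A job is *ready* when it is released, unfinished and not in a memory operation.

A schedule gives each ready job a rate $s_j(t)\ge0$. The processor speed is $s(t)=\sum_j s_j(t)$ and the energy is $\int s(t)^\alpha dt$, where $\alpha>1$. The schedule is *feasible* if every job completes its pattern by its deadline. Thus the processor may be shared. Appendix A shows that the results for sporadic tasks also hold when only one job can run at a time. An *online* scheduler sees a job only at its release and sees its pattern only as it unfolds. It is feasible if it produces a feasible schedule on every input.

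In the *aperiodic model*, the exact values $d_j,w_j,c_j$ are revealed at time $r_j$. We write OPT for the least energy of a feasible schedule that knows all jobs and patterns. A feasible scheduler is $\rho$-competitive if its expected energy is at most $\rho\cdot\mathrm{OPT}$ on every fixed instance.

In the *sporadic model*, we are given $n$ tasks $(w_i,c_i,D_i,T_i)$ with rational parameters and $c_i<D_i\le T_i$. Such deadlines are called *constrained*, and they are *implicit* if $D_i=T_i$. A job of task $i$ has a window of length $D_i$, workload at most $w_i$ and memory time at most $c_i$. We take its slack to be $\ell_i=D_i-c_i$. A finite set of jobs is *legal* if the releases of each task $i$ are at least $T_i$ apart. A *scenario* is a legal set of jobs together with their patterns.

The *peak speed* of a scheduler is the supremum of its speed over all scenarios and times. Its *worst-case average power* is $\limsup_{t\to\infty}E(t)/t$, where $E(t)$ is the supremum of its energy over scenarios with all windows in $[0,t]$.

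We write $|A|$ for the length of a set $A$, and call $A$ *simple* if it is a finite union of bounded intervals of the form $[a,b)$.

## 3 Aperiodic model

We first prepare two lemmas, which are used in both models. The first shows that an adversary can confine computation to any set that takes up the slack of each job.

**Lemma 1** *Fix finitely many jobs without patterns and, for each job $j$, a simple set $A_j$ with $|A_j\cap I_j|\ge\ell_j$. For every feasible deterministic online scheduler and every $\eta>0$, there are patterns under which at most $\eta$ work of each job $j$ is executed outside $A_j$.*

*Proof* Let $I_j\setminus A_j$ have $m$ components. Cut the workload into at least two equal segments, each of size at most $\eta/(m+1)$.

Whenever a segment other than the last two ends inside a component, start a memory operation that lasts until the end of that component. These operations have total length at most $|I_j\setminus A_j|\le c_j$. Between the last two segments, insert one operation that uses the rest of $c_j$.

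Apart from its last segment, the job receives at most one segment's worth of work in each component. The scheduler is deterministic and online, so it behaves identically when the resulting patterns are fixed in advance. □

For $y\in[0,w_j)$, let $e_j(y)$ be $r_j$ plus the memory time that precedes point $y$ of the workload. In the aperiodic model, every feasible schedule executes this point during $[e_j(y),e_j(y)+\ell_j]$. Define the *smoothed load*

$$\lambda_j(t)=\frac1{\ell_j}\,\bigl|\{y: e_j(y)\le t<e_j(y)+\ell_j\}\bigr|.$$

It vanishes outside $I_j$, is at most $w_j/\ell_j$, and has integral $w_j$.

A *$(\delta,\rho,F)$-run* of job $j$ is the following plan. The job has a private clock that stands still during the simple set $F$. On this clock it waits for a time drawn uniformly from $[0,\delta\ell_j]$, and then goes through its pattern, computing at rate $\rho$. If a memory operation actually ends earlier than planned, the job is left unserved until the planned time.

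**Lemma 2** *Suppose that $b=\delta\ell_j+w_j/\rho+|F\cap I_j|\le\ell_j$. Then the run ends by time $r_j+c_j+b$, and $\mathbb E\,s_j(t)\le\lambda_j(t)/\delta$ for all $t$.*

*Proof* The first claim is immediate. For $t\in I_j\setminus F$, let $t'=t-|F\cap[r_j,t]|$. Then $\delta\ell_j\,\mathbb E\,s_j(t)$ equals the work done during $[t'-\delta\ell_j,t']$ by the run with no delay and no stops. That run executes point $y$ at time $e_j(y)+y/\rho$. Every point counted therefore satisfies $t-\ell_j<e_j(y)\le t$. At all other times $s_j(t)=0$. □

A job can compute for at most $\ell_j$ time, and $s^\alpha\ge\sum_j s_j^\alpha$. By convexity,

$$\mathrm{OPT}\ge\sum_j w_j^\alpha/\ell_j^{\alpha-1}.\tag{1}$$

### 3.1 Optimal deterministic schedule

**Theorem 1** *In the aperiodic model with $n$ jobs, the best competitive ratio of a deterministic online scheduler is $n^{\alpha-1}$.*

*Proof* Run each job at rate $w_j/\ell_j$ whenever it is ready. This is feasible. Since $s^\alpha\le n^{\alpha-1}\sum_j s_j^\alpha$, inequality (1) gives the upper bound.

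Now let a deterministic scheduler be $\rho$-competitive. Take $n$ jobs with window $[0,4M)$, workload 1 and slack 1. Apply Lemma 1 with $\eta=1/M$ and the common set

$$A=\bigcup_{i=0}^{M-1}[4i,4i+1/M).$$

Since $|A|=1$, the scheduler uses energy at least $n^\alpha(1-1/M)^\alpha$.

The first paragraph gives $\mathrm{OPT}\le n^\alpha$, so the scheduler uses energy at most $\rho n^\alpha$. By Hölder's inequality, it does at most $\rho^{1/\alpha}nM^{1/\alpha-1}$ work in any one interval of $A$. It executes all the work counted by $\lambda_j(t)$ during $[t-1,t+1]$, which meets at most one such interval. Hence

$$\lambda_j(t)\le\varepsilon_M:=\rho^{1/\alpha}nM^{1/\alpha-1}+1/M.$$

Keep these patterns fixed and give the jobs independent $(\delta,1/(1-\delta),\emptyset)$-runs. By Lemma 2, a job runs at any given time with probability at most $\varepsilon_M/\delta$. The expected time during which two or more jobs run is thus at most $n^2\varepsilon_M/\delta$. Therefore

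$$\mathrm{OPT}\le n(1-\delta)^{1-\alpha}+\Bigl(\frac n{1-\delta}\Bigr)^\alpha\frac{n^2\varepsilon_M}{\delta}.$$

Letting $M\to\infty$ and then $\delta\to0$ gives $\rho\ge n^{\alpha-1}$. □

### 3.2 Randomized schedule

The delays in the last proof can be chosen without knowing the patterns.

**Algorithm 1** Randomly delayed average rate

1. When job $j$ is released, draw an independent delay uniformly from $[0,\ell_j/3]$.
2. Hold its first computation segment for this delay.
3. Afterwards, run the job at rate $3w_j/\ell_j$ whenever it is ready.

We use two classical inequalities. First, independent nonnegative random variables satisfy

$$\mathbb E\Bigl(\sum X_j\Bigr)^\alpha\le B_\alpha\Bigl(\bigl(\textstyle\sum\mathbb EX_j\bigr)^\alpha+\sum\mathbb EX_j^\alpha\Bigr),$$

where $B_\alpha$ depends only on $\alpha$ (Rosenthal 1970). Second, for $g\ge0$, let $Mg(t)$ be the supremum of the averages of $g$ over intervals containing $t$. Then $\|Mg\|_p\le\frac{2p}{p-1}\|g\|_p$ for $p>1$ (Hardy and Littlewood 1930).

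**Theorem 2** *In the aperiodic model, Algorithm 1 always meets all deadlines and is $B_\alpha((6\alpha)^\alpha+3^{\alpha-1})$-competitive.*

*Proof* Each job follows a $(1/3,3w_j/\ell_j,\emptyset)$-run, so the schedule is feasible. Let $\lambda=\sum_j\lambda_j$. The rates of different jobs are independent. By Rosenthal's inequality, Lemma 2 and (1), the expected energy is at most

$$B_\alpha\bigl(3^\alpha\|\lambda\|_\alpha^\alpha+3^{\alpha-1}\mathrm{OPT}\bigr).$$

The function $\lambda$ is the speed of AVR on the segments with the relaxed windows $[e_j(y),e_j(y)+\ell_j]$. For completeness, we derive the known bound on its energy.

Let $s^*$ be the speed of a feasible schedule, and put $g=\lambda^{\alpha-1}$. This schedule executes each point of work inside its relaxed window. At that time, $Mg$ is at least the average of $g$ over the window. Taking $p=\alpha/(\alpha-1)$, we get

$$\|\lambda\|_\alpha^\alpha=\int\lambda g\le\int s^*\,Mg\le2\alpha\,\|s^*\|_\alpha\|\lambda\|_\alpha^{\alpha-1}.$$

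Hence $\|\lambda\|_\alpha^\alpha\le(2\alpha)^\alpha\mathrm{OPT}$. □

## 4 Sporadic model

We begin by showing that a constant speedup factor is impossible if the benchmark knows the scenario.

**Theorem 3** *For every integer $K\ge2$, there is a task system with implicit deadlines such that every scenario has a feasible schedule of speed at most 36, while every feasible deterministic online scheduler has peak speed at least $K$.*

*Proof* Let $R=96K^2$, and let $m$ be a large integer chosen below. For $a=1,\dots,K$, group $a$ consists of $m$ tasks with slack $\ell_a=R^a$, period and deadline $T_a=R^{K+a}$, and workload $\ell_a/m$.

*Online schedulers.* Release all tasks periodically in $[0,T_K)$, and let

$$A=\bigcup_{0\le i<T_K/T_1}[iT_1,iT_1+\ell_1).$$

Every window of group $a$ contains length $\ell_a$ of $A$. We have $|A|=\ell_K$, and the total workload is $K\ell_K$. Lemma 1 gives the lower bound $K$.

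*A known scenario.* Let $\lambda^a$ be the sum of the smoothed loads in group $a$. The windows of one task are disjoint, so $\lambda^a\le1$. Call group $a$ *hot* at time $t$ if $\lambda^a(t)>1/K$.

Cut time into epochs of length $T_K$, and call the last time unit of each epoch its *buffer*. For a job $j$ of group $a$, let $F_j\subseteq I_j$ consist of the times that lie in a buffer and the times at which both group $a$ and some group $b<a$ are hot.

The jobs of group $a$ whose windows meet $I_j$ have total workload at most $2\ell_a$. Since $\ell_a\le T_b$, the integral of $\lambda^b$ over any interval of length $\ell_a$ is at most $2\ell_b$. The definition of smoothed load now gives $\int_{I_j}\lambda^a\lambda^b\le4\ell_b$. Thus

$$|F_j|\le2+K^2\sum_{b<a}4\ell_b\le2+8K^2\ell_a/R\le\ell_a/6.$$

Give the jobs independent $(1/3,3/m,F_j)$-runs. By Lemma 2, each job ends at least $\ell_a/6\ge1$ before its deadline. At any time at most one hot group runs, so $\mathbb E\,s(t)\le6$. Also $s(t)\le3K$ always.

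A sum $X$ of independent Bernoulli variables satisfies $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\,\mathbb EX$ (Mitzenmacher and Upfal 2005). Hence $\Pr[s(t)\ge36]\le2^{-12m}$.

Call an epoch *bad* if the integral of $(s/36-1)^+$ over it exceeds 1. By Markov's inequality, this has probability at most $KT_K2^{-12m}$. Choose $m$ so that this is at most $1/8$.

A window meets at most two consecutive epochs. Each bad event is therefore mutually independent of all the others except its two neighbors. The Lovász local lemma states that events of probability at most $p$ and dependency degree $d$ can all be avoided if $4pd\le1$. So some choice of delays leaves no bad epoch.

Fix such a choice. Wherever $s>36$, stretch time by the factor $s/36$ and divide all rates by this factor. Shorten the idle buffer of each epoch by the time added in that epoch. Nothing moves earlier, and nothing moves later by more than 1. Only time during which all private clocks stand still is removed, so every memory operation still fits. The resulting schedule is feasible and has speed at most 36. □

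From now on the benchmark is the best deterministic online scheduler.

### 4.1 Lane schedule

An example of the kind used by Chen (2016) shows why one priority order is not enough. Take two implicit-deadline tasks with $(w,\ell,T)$ equal to $(1,1,B)$ and $(B,B,B^3)$, and let the speed be $\sigma$. If the second task has priority, a job of the first can wait for $B/\sigma$. If the first has priority, a job of the second can return from memory just as each of $B^2$ short jobs becomes ready, and so wait for $B^2/\sigma$ in total. Either order needs $\sigma\ge B$. Yet speed 2 suffices if each task has its own unit of speed.

We must therefore decide which tasks may use the same part of the processor. Scale time and work equally so that every $\ell_i>9$. The *level* of task $i$ is the integer $a\ge1$ with $9^a<\ell_i\le9^{a+1}$. Put

$$L_i=9^a,\qquad x_i=\frac{2w_i}{L_i},\qquad q_i=\frac{L_i}{T_i},\qquad v_i=\frac{L_i}{4D_i}.$$

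Note that $q_i\le4v_i<1$.

A *lane* is a point of $[0,\infty)$, and a set of lanes of length $x$ provides rate $x$. Task $i$ will own a simple set $Z_i$ of length $x_i$. The *load* $U_a(z)$ is the sum of $q_i$ over the tasks of level at most $a$ that own lane $z$. In particular, $U_0=0$. The number $v_i$ is the load from lower levels that task $i$ tolerates.

**Algorithm 2** Lane schedule

*Assignment.* For each nonempty level $a$, in increasing order:

1. Rearrange the lanes, together with their owners, so that $U_{a-1}$ is nonincreasing.
2. Consider the tasks $k$ of level $a$ in nondecreasing order of $T_k$. Let $Z_k$ be the lowest lanes, of total length $x_k$, that satisfy $U_{a-1}(z)\le v_k$ and have no owner of level $a$ yet.

*Execution.* At every time, each lane serves the ready job of lowest level among its owners. If there is none, the lane is switched off.

Each task splits at most one interval of lanes with identical owners, so there are at most $n+1$ such intervals. The bounded ones have lengths that are at most $\sum x_i$ and are integer combinations of the $x_i$. The assignment therefore takes polynomial time.

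Let $H=|\bigcup_iZ_i|$, and let $U$ be the final load, rearranged to be nonincreasing. Whenever a task $k$ is added to a lane, the new load is at most $v_k+q_k$. Hence $U<2$.

**Lemma 3** *The lane schedule is feasible. Its peak speed is at most $H$, and its worst-case average power is at most $\int_0^H\alpha z^{\alpha-1}U(z)\,dz$.*

*Proof* We show that every job of task $k$ meets its deadline and is ready for less than $L_k$ time. The induction is on the level and, within a task, on the release time.

Let $k$ have level $a$, and let $z\in Z_k$. The lane has at most one owner per level. An owner $i$ of lower level has at most $D_k/T_i+2$ jobs whose windows meet the window of our job. Within this window, lower levels therefore occupy the lane for at most

$$D_kU_{a-1}(z)+2\sum_{b=1}^{a-1}9^b\le\frac{L_k}4+\frac{L_k-9}4=\frac{L_k}2-\frac94\tag{2}$$

time. If the job were ready for $L_k$ time in its window, it would receive more than $x_kL_k/2=w_k$ work, which is impossible. Since $L_k+c_k<D_k$, it finishes before its deadline.

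The bound on peak speed is clear. When the set $Z$ of lanes is in use, the power is $|Z|^\alpha\le\int_Z\alpha z^{\alpha-1}dz$. During $[0,t]$, lane $z$ is in use for at most $tU(z)+\sum_iL_i$ time. Integrating over time gives the last claim. □

### 4.2 Lower bound from the lane assignment

For $\tau\ge0$, define

$$G_a(\tau)=\int_0^\infty\min\{1,\tau U_a(z)\}\,dz,$$

and define $G$ in the same way from $U$. These functions are concave and nondecreasing, and they do not depend on the order of the lanes. We have $G(\tau)=H$ for large $\tau$.

Informally, $G(\tau)$ bounds the average speed of the lane schedule on a set of times of density $1/\tau$. We will force a comparable speed on every deterministic online scheduler.

The next lemma handles one level. Think of $\tau$ as the time available per unit length of the set to which the adversary confines computation. The lemma chooses tasks to release and passes a new value $\tau'$ to the level below. For a set $S$ of tasks, write $x(S)=\sum_{k\in S}x_k$ and $b(S)=\min_{k\in S}1/v_k$, with $b(\emptyset)=\infty$.

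**Lemma 4** *For every $a\ge1$ and $\tau>0$, there is a random pair $(S,\tau')$ with finitely many values, where $S$ is a set of tasks of level $a$, such that*

1. *$\mathbb E\tau'=\tau$ and $0<\tau'\le\min\{2\tau,b(S)\}$;*
2. *$\Pr[k\in S]\le\min\{1/2,\ \tau q_k/8\}$ for every task $k$;*
3. *$\mathbb E\,[G_{a-1}(\tau')+8x(S)]\ge G_a(\tau)$.*

The coefficient of $G_{a-1}$ in part 3 is 1. This is what makes the final bound independent of the number of levels.

*Proof* If the level is empty, take $(\emptyset,\tau)$. Otherwise order the lanes as in the assignment of level $a$, and let $\Phi(z)=\int_z^\infty U_{a-1}$. For $z>0$, let $u(z)$ be the left limit of $U_{a-1}$ at $z$. Put $u(0)=U_{a-1}(0)+1$. The function $u$ is nonincreasing and takes finitely many values. If $u(z)>0$, then

$$G_{a-1}(t)=z+t\,\Phi(z)\qquad\text{for }t=1/u(z).\tag{3}$$

*Step 1: a linear program.* Consider weights $p(S,t)\ge0$, where $t$ is one of the finite values $1/u(z)$ and $t\le b(S)$. Let $\mathcal P$ be the polytope defined by

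$$\sum p(S,t)\,t\le\tau,\qquad\sum_{(S,t):\,k\in S}p(S,t)\le\tau q_k/4\quad\text{for all }k.$$

Write $|p|$ for the total weight, and put

$$V(p)=\sum p(S,t)\bigl(G_{a-1}(t)+4x(S)\bigr).$$

In Step 2 we find, for every $z\ge0$, a point $p\in\mathcal P$ with

$$V(p)-z|p|\ge G_a(\tau)-z.\tag{4}$$

Linear programming duality, applied to the single constraint $|p|\le1$, then gives

$$\max_{p\in\mathcal P,\ |p|\le1}V(p)=\min_{z\ge0}\max_{p\in\mathcal P}\bigl(V(p)-z|p|+z\bigr)\ge G_a(\tau).\tag{5}$$

*Step 2: proof of (4).* Number the tasks of level $a$ as $1,\dots,m$ in the order of assignment. Then $q_1\ge\dots\ge q_m$, and we put $q_{m+1}=0$. Let

$$Y_j=Z_1\cup\dots\cup Z_j,\qquad g_j=|Y_j\cap[z,\infty)|.$$

Summation by parts gives

$$G_a(\tau)\le z+\tau\int_z^\infty U_a=z+\tau\Phi(z)+\tau\sum_j(q_j-q_{j+1})g_j.\tag{6}$$

Let $f$ be the first index with $g_f>0$. If there is none, all sums over $j\ge f$ below are empty. For $j\ge f$, let $z_j$ be the least number in $[0,z]$ with $[z_j,z)\subseteq Y_j$, and let

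$$S_j=\{k\le j: Z_k\text{ meets }[z_j,\infty)\}.$$

Then $f\in S_j$, $z_j\le z_f$, and $x(S_j)\ge z-z_j+g_j$.

We claim that $u(z_j)>v_k$ for every $k\in S_j$. This is clear if $z_j=0$. Otherwise the lanes just below $z_j$ lie outside $Y_j$, so they had no owner of level $a$ when $k$ was assigned. Task $k$ passed over them and took a higher lane. Their load must therefore exceed $v_k$, which proves the claim.

Hence $t_j=1/u(z_j)$ satisfies

$$t_j\le b(S_j),\qquad t_j\le t_f\le1/v_f\le4/q_f.$$

Give the pair $(S_j,t_j)$ the weight $p_j=\tau(q_j-q_{j+1})/4$. Task $k$ occurs only for $j\ge k$, so its total weight is at most $\tau q_k/4$. Moreover,

$$\sum_{j\ge f}p_jt_j\le t_f\,\tau q_f/4\le\tau.$$

By (3),

$$G_{a-1}(t_j)+4x(S_j)-z\ge t_j\Phi(z_j)+3(z-z_j)+4g_j\ge t_j\Phi(z)+4g_j.$$

If $\Phi(z)>0$, then $u(z)>0$. In this case, also give the pair $(\emptyset,t_0)$, where $t_0=1/u(z)$, the weight $p_0$ determined by $p_0t_0=\tau-\sum_{j\ge f}p_jt_j$. By (3), this pair has $G_{a-1}(t_0)-z=t_0\Phi(z)$.

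Whether or not $\Phi(z)>0$, we obtain a point $p\in\mathcal P$ with

$$V(p)-z|p|\ge\tau\Phi(z)+\tau\sum_j(q_j-q_{j+1})g_j.$$

Together with (6), this proves (4).

*Step 3: bounding $\tau'$.* Take a maximizer in (5), and put the remaining probability $1-|p|$ on $(\emptyset,0)$. This gives a random pair $(S,t)$ with $\mathbb Et\le\tau$. By Jensen's inequality, $G_{a-1}(\tau)\ge\mathbb E\,G_{a-1}(t)$.

With probability $1/2$, replace the pair by $(\emptyset,\tau)$. The new pair, still written $(S,t)$, satisfies parts 2 and 3 with $t$ in place of $\tau'$. It also has $\mathbb Et\le\tau$, $t\le b(S)$ and $\Pr[S=\emptyset]\ge1/2$.

Choose $t^*$ so that $\tau'=\min\{t^*,b(S)\}$ has mean $\tau$. Since $\Pr[S=\emptyset]\ge1/2$, such a $t^*$ exists and is at most $2\tau$. This gives part 1.

Let $\gamma\ge0$ be a supergradient of $G_{a-1}$ at $t^*$. The function $G_{a-1}(y)-\gamma y$ is nondecreasing up to $t^*$ and is maximal there. Its value at $\tau'$ is therefore at least its value at $t$. Taking expectations,

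$$\mathbb E\,G_{a-1}(\tau')\ge\mathbb E\,G_{a-1}(t)+\gamma(\tau-\mathbb Et)\ge\mathbb E\,G_{a-1}(t).$$

So part 3 holds for $(S,\tau')$. □

Lemma 4 respects deadlines and periods only in expectation. We now apply it at all levels and then discard the releases that violate a constraint. Discarding a job changes nothing else in the construction, so this loss is paid only once.

**Lemma 5** *Let $\tau>0$, and let $h$ be an integer at least as large as the highest level. There are a random length $\Delta$, a random simple set $A\subseteq[0,\Delta)$ and a random legal set of jobs released in $[0,\Delta)$, with total workload $W$, such that*

$$|A|=9^h,\qquad\mathbb E\Delta=9^h(1+\tau/8),\qquad\mathbb EW\ge9^hG(\tau)/96,$$

*and $|A\cap I_j|\ge\ell_j/18$ for every job $j$.*

*Proof* Take a complete ordered 9-ary tree with its root at level $h$ and its leaves at level 0. The root has label $\tau$. A node $\nu$ of level $a\ge1$ with label $\tau_\nu$ draws a pair $(S_\nu,\tau'_\nu)$ from Lemma 4, using fresh randomness. It gives the label $\tau'_\nu$ to all its children, and it *requests* the tasks in $S_\nu$.

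Lay out the leaves from left to right. A leaf with label $t$ becomes a unit interval of $A$ followed by a gap of length $t/8$. A node $\nu$ of level $a$ then spans an interval that consists of length $9^a$ of $A$ and gaps of total length $\Gamma_\nu$. Let $\Delta$ be the length spanned by the root.

*Requested work.* Part 3 of Lemma 4 and induction on the level give

$$\mathbb E\sum_\nu8\cdot9^{\mathrm{level}(\nu)}x(S_\nu)\ge9^hG(\tau).$$

Since $L_kx_k=2w_k$, the requests have expected total workload at least $9^hG(\tau)/16$.

*Gap lengths.* Condition on the label of a node $\nu$ of level $a$, and put $\mu_\nu=9^a\tau_\nu/8$. We claim that

$$\mathbb E\Gamma_\nu=\mu_\nu,\qquad\mathbb E\Gamma_\nu^2\le3\mu_\nu^2.\tag{7}$$

Both statements hold at the leaves. The first follows inductively from $\mathbb E\tau'_\nu=\tau_\nu$, and it gives the stated value of $\mathbb E\Delta$. Given $\tau'_\nu$, the nine subtrees are independent, so induction yields

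$$\mathbb E[\Gamma_\nu^2\mid\tau'_\nu]\le(72+9\cdot3)\,(9^{a-1}\tau'_\nu/8)^2.$$

Since $\tau'_\nu\le2\tau_\nu$, we have $\mathbb E(\tau'_\nu)^2\le2\tau_\nu^2$. Thus $\mathbb E\Gamma_\nu^2\le\frac{22}9\mu_\nu^2$, proving (7).

Put $M=3\mu_\nu/2$. The inequality $\min\{y,M\}\ge y-y^2/(4M)$ and (7) give $\mathbb E\min\{\Gamma_\nu,M\}\ge\mu_\nu/2$. Hence, for every $T>0$,

$$\mathbb E\min\{\Gamma_\nu,T\}\ge\min\{1,T/M\}\,\mu_\nu/2=\min\{\mu_\nu/2,\ T/3\}.\tag{8}$$

*Selecting legal releases.* Fix a task $k$ of level $a$, and condition on the labels of all nodes of that level. The pairs $(S_\nu,\Gamma_\nu)$ of these nodes are then independent. Node $\nu$ requests $k$ with probability $p_\nu\le\min\{1/2,\mu_\nu/T_k\}$. By (8),

$$p_\nu\le\frac2{T_k}\,\mathbb E\min\{\Gamma_\nu,T_k\}.\tag{9}$$

If $\nu$ requests $k$, then $\tau'_\nu\le1/v_k$, so the conditional mean of $\Gamma_\nu$ is at most $D_k/2$. By Markov's inequality, $\Gamma_\nu\le D_k$ with conditional probability at least $1/2$.

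Scan the nodes of level $a$ from left to right. *Select* the first node that requests $k$ and has $\Gamma_\nu\le D_k$. Then *skip* the following nodes until the skipped nodes have total gap length at least $T_k$, or none remain. Resume the scan and repeat. Let $N$ be the number of selected nodes.

Whether a node is skipped depends only on earlier nodes. The expected number of requests at unskipped nodes is therefore at most $2\,\mathbb EN$. In one run of skipped nodes, the values $\min\{\Gamma_\nu,T_k\}$ sum to at most $2T_k$. By (9), the expected number of requests at skipped nodes is at most

$$\frac2{T_k}\,\mathbb E\sum_{\nu\text{ skipped}}\min\{\Gamma_\nu,T_k\}\le4\,\mathbb EN.$$

So $\mathbb EN$ is at least one sixth of the expected number of requests for $k$.

A selected node spans length at most $L_k+D_k<2D_k$. Some interval of length $D_k$ that starts in this span therefore contains length at least $L_k/2\ge\ell_k/18$ of $A$. Release a job of task $k$ with this window, workload $w_k$ and memory time $c_k$. The skipped nodes keep these releases at least $T_k$ apart. Doing this for every task gives $\mathbb EW\ge9^hG(\tau)/96$. □

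To apply Lemma 1, we enlarge $A$. The following is a standard form of the rising sun argument.

**Lemma 6** *For every simple set $A$ and every $\kappa>1$, there is a simple set $A'$ with $|A'|\le2\kappa|A|$ such that $|A'\cap I|\ge\min\{|I|,\kappa|A\cap I|\}$ for every bounded interval $I$.*

*Proof* Feed a fluid queue at rate $\kappa$ during $A$, and drain it at rate 1. The set $A^+$ of times at which it is nonempty is a finite union of intervals of total length $\kappa|A|$. Define $A^-$ in the same way with time reversed, and let $A'=A^+\cup A^-$.

If $I\subseteq A'$, there is nothing to prove. Otherwise both queues are empty at some $y\in I$. All fluid that enters the forward queue in the part of $I$ before $y$ is drained in that part. The same holds for the backward queue in the part after $y$. Hence $|A'\cap I|\ge\kappa|A\cap I|$. Changing finitely many endpoints makes $A'$ simple. □

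### 4.3 Peak speed and average power

**Theorem 4** *For every sporadic task system with constrained deadlines, Algorithm 2 computes in polynomial time a feasible online scheduler with peak speed at most $H$. Every feasible deterministic online scheduler has peak speed at least $H/3456$.*

*Proof* The first statement was proved in Sect. 4.1. For the second, choose $\tau$ with $G(\tau)=H$, and take an outcome of Lemma 5 with $W\ge H|A|/96$. Apply Lemma 6 with $\kappa=18$. Then $|A'|\le36|A|$, and $|A'\cap I_j|\ge\ell_j$ for every job $j$.

By Lemma 1, a feasible deterministic online scheduler can be forced to execute all but an arbitrarily small part of $W$ inside $A'$. Its peak speed is thus at least $W/|A'|\ge H/3456$. □

In particular, comparing $H$ with the available speed is a polynomial-time sufficient schedulability test with the same speedup factor. The releases in this proof depend only on the task system. The lower bound therefore holds even for schedulers that are told all release times in advance.

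For energy, we superimpose one copy of the construction for each scale of speed. Put $\beta=1+2/(2^{\alpha-1}-1)$.

**Theorem 5** *For every sporadic task system with constrained deadlines and every $\alpha>1$, the worst-case average power of the lane schedule is at most $36^{\alpha-1}(960\beta)^\alpha$ times that of any feasible deterministic online scheduler.*

*Proof* For each integer $m$ with $2^m<H$, let $u_m=U(2^m)\in(0,2)$. By Lemma 3, the lane schedule has worst-case average power at most $2^\alpha\sum_m2^{m\alpha}u_m$. Fix a nonempty finite set of these indices, and let $\Psi$ be the sum of $2^{m\alpha}u_m$ over it. It suffices to prove the lower bound $\Psi/(36^{\alpha-1}(480\beta)^\alpha)$.

*One scale.* Apply Lemma 5 with $\tau=1/u_m>1/2$ and with $h$ so large that $9^h\ge\max_iT_i$. Note that $G(\tau)\ge2^m$. Let $\Pi=\Delta+2\tau9^h$. Then

$$\Pi\ge\Delta+\max_iT_i,\qquad|A|/\Pi\le u_m,\qquad\mathbb E\Pi\le5\tau9^h.$$

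Some outcome has $W/\Pi\ge\mathbb EW/\mathbb E\Pi\ge2^mu_m/480$. Repeat this outcome with period $\Pi$, as many times as fit in $[0,t]$. Apply Lemma 6 with $\kappa=18$ to the union of the copies of $A$.

We obtain a legal family $\mathcal F_m$ of jobs with windows in $[0,t]$ and total workload at least $2^mu_mt/480-O(1)$. We also obtain a set $A'_m$ with $|A'_m|\le36u_mt$ and $|A'_m\cap I_j|\ge\ell_j$ for all $j\in\mathcal F_m$. Here and below, $O(1)$ is independent of $t$.

*Merging the scales.* Go through the families in decreasing order of $m$. Keep a job of task $k$ unless its release is less than $T_k$ away from that of a job of task $k$ already kept. The kept jobs form a legal set.

Give a job $j\in\mathcal F_m$ the weight $2^{m(\alpha-1)}w_j$. A kept job excludes at most two jobs from each later family. Their total weight is at most $\beta-1$ times its own. If $W_m$ is the workload kept from $\mathcal F_m$, then

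$$\sum_m2^{m(\alpha-1)}W_m\ge\frac{t\Psi}{480\beta}-O(1).$$

*Energy.* Apply Lemma 1 to the kept jobs, using $A'_m$ for those from $\mathcal F_m$ and taking $\eta$ sufficiently small. Let $f_m$ be the total rate that the scheduler gives to these jobs. Its energy $E$ is at least $\sum_m\int f_m^\alpha$. By Hölder's inequality,

$$\frac{t\Psi}{480\beta}-O(1)\le\sum_m2^{m(\alpha-1)}\int_{A'_m}f_m\le E^{1/\alpha}\Bigl(\sum_m2^{m\alpha}|A'_m|\Bigr)^{1-1/\alpha}\le E^{1/\alpha}(36t\Psi)^{1-1/\alpha}.$$

Solving for $E/t$ and letting $t\to\infty$ gives the required bound. □

## 5 Conclusion

We have studied speed scaling on one processor when memory operations overlap with computation, occur at unknown positions and cannot be accelerated. For sporadic tasks with constrained deadlines, one efficiently computable scheduler is within constant factors of the best deterministic online scheduler in peak speed and, for each fixed $\alpha$, in worst-case average power. No deterministic online scheduler has a constant speedup factor against schedules that know the future. For aperiodic jobs, random delays remove the dependence of the competitive ratio on the number of jobs.

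Our constants are large, and the best speedup factor attainable in polynomial time remains open. Our results also do not cover deadlines longer than periods, contention between memory operations, or the choice of tasks to keep in a limited cache.

## Appendix A: Executing one job at a time

The lower bounds hold with processor sharing, and hence without it. The offline schedule of Theorem 3 has piecewise constant rates. Between consecutive rate changes and segment boundaries, its jobs can be served one after another at the same total speed.

For the lane schedule, choose $\varepsilon>0$ with $9\varepsilon<\min\{1,\min_k(\ell_k-L_k)\}$, and work in rounds. A round has length $\varepsilon2^{-m}$, where $m$ is the largest number of segments completed by a job that is unfinished at the start of the round. We take $m=0$ if there is no such job.

The jobs ready at the start of a round are *active* throughout it and receive lanes as in Algorithm 2. Execute them one after another, at a speed equal to the total length of the assigned lanes, each for its proportional share of the round. A job whose segment ends gives up the rest of its share. A job that becomes ready waits for the next round.

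A job completes at most one segment per round. The rounds in which its $i$-th segment becomes ready or ends thus have length at most $\varepsilon2^{2-i}$ each, and total length at most $8\varepsilon$ over all $i$. A job of task $k$ therefore loses at most $8\varepsilon x_k$ work, and it is ready but inactive for at most $8\varepsilon$ time.

Now repeat the proof of Lemma 3 with active time in place of ready time. The term $9/4$ in (2) covers the lost work, so the job is active for less than $L_k$ time. Its last round ends within $c_k+L_k+9\varepsilon<D_k$ of its release. The bounds on speed and power are unchanged, and so are Theorems 4 and 5.
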